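# Limits of precision guarantees in quantum tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama, Turner, and Murao gave finite-data confidence levels for two tomographic estimators and asked how far these are from optimal. We study this question in trace distance for $k$ qubits, each measured with ideal detectors in the Pauli bases or with the tetrahedral measurement.

For Pauli bases, we show that their extended norm-minimization (ENM) estimator misses a threshold $\delta$ with probability at most $\exp[-\delta^2N/(36\cdot3.25^k)]$ once the number of copies satisfies $N\ge4\cdot10^k/\delta^2$. The base $3.25$ cannot be lowered to the natural value $3$. An explicit example shows that every estimator has base at least $3.0007$, even with adaptively chosen Pauli bases.

The same example separates the standard estimators at fixed confidence. For large $k$ and $\delta\le k^{-8}$, and up to polynomial factors in $k$, constrained least squares has sample complexity $12^k/\delta^2$, against the known $10^k/\delta^2$ for ENM. Maximum likelihood is exponentially worse than both. It needs at least $12.002^k/\delta^2$ copies with Pauli bases and $18.92^k/\delta^2$ with the tetrahedral measurement.

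## I. Introduction

A reported error bar comes with a probability of being wrong. A rigorous bound on that probability tells an experimenter how much data is enough. Deciding whether less would do requires a lower bound, since the cost may come from the measurement, from the estimator, or only from the analysis.

For quantum state tomography, Sugiyama, Turner, and Murao [1] derived state-independent confidence levels for the ENM estimator and the constrained least squares (CLS) estimator. They left the comparison with the optimal confidence level open. They expected ENM to outperform CLS, but noted that a comparison of two upper bounds cannot prove this. They also pointed to the lack of finite-data results for the maximum-likelihood (ML) estimator.

Several later works bear on these questions. ENM, now often called projected least squares, was analyzed further in [2]. In [3], $O(10^k/\delta^2)$ copies were shown to suffice with Pauli bases. In [4], $\Omega(10^k/(\sqrt k\,\delta^2))$ copies were shown to be necessary for any single-qubit measurement scheme. This nearly settles the cost at fixed confidence, but not the rate at which the error probability can then decrease.

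That rate is tied to the Fisher information [5], and hence to the variance with which a bounded observable can be estimated. With Pauli bases, a single Pauli product has variance at most $3^k$. For general observables of norm one, Ref. [6] gives $4^k$, and a bound reported in [7] implies $(2+\sqrt2)^k$. These results leave open whether $3^k$ is attainable.

Constrained estimators are known to be biased [8], and ML can be inadmissible [9]. In [10], the estimators were described as projections in different metrics and compared numerically. In classical statistics, least squares over a convex set can miss the minimax rate [11]. None of these works determines how the costs of CLS and ML grow with $k$.

Here we show that the base $3$ is unattainable and that $13/4$ is attainable. We then prove that ENM, CLS, and ML have three different exponential costs on the same data, at inverse-polynomial accuracy or better.

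## II. Preliminaries

Let $d=2^k$. On each qubit we use the operators
$$M_a=\frac{I+\boldsymbol n_a\cdot\boldsymbol\sigma}{m},\qquad a=1,\dots,m,$$
for one of two sets of unit vectors.

- **Pauli.** Here $m=6$ and the vectors are $\pm\boldsymbol e_1,\pm\boldsymbol e_2,\pm\boldsymbol e_3$. The label $a$ records both basis and outcome. As in [1], each of the $3^k$ settings is used $N/3^k$ times, so $N$ is a multiple of $3^k$.
- **Tetrahedral.** Here $m=4$ and the vectors are $(1,1,1)$, $(-1,-1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, divided by $\sqrt3$. There is one setting.

In both cases the averages of $\boldsymbol n_a$ and $\boldsymbol n_a\boldsymbol n_a^T$ are $0$ and $I/3$.

For $x=(a_1,\dots,a_k)$, define
$$M_x=\bigotimes_lM_{a_l},\quad R_x=\bigotimes_l\frac{I+3\boldsymbol n_{a_l}\cdot\boldsymbol\sigma}{2},\quad p_X(x)=\operatorname{Tr}[M_xX],\quad \hat O(x)=\operatorname{Tr}[OR_x].$$
One-qubit calculations give $\operatorname{Tr}R_x^2=5^k$, $\|R_x\|_1=3^k$, and, for Hermitian $O$ and $X$,
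$$\sum_x\hat O(x)p_X(x)=\operatorname{Tr}[OX],\qquad m^k\sum_xp_X(x)^2=\sum_P3^{-|P|}\operatorname{Tr}[PX]^2.\tag1$$
Here $P$ runs over Pauli products, and $|P|$ is the number of non-identity factors.

Let $\rho$ be the prepared state, $x_1,\dots,x_N$ the independent records, and $f$ their empirical distribution, so that $\mathbb Ef=p_\rho$. The linear least squares estimate is $\rho^{\rm LLS}_N=N^{-1}\sum_iR_{x_i}$. The three physical estimates optimize over density matrices $\sigma$:
$$\rho^{\rm ENM}_N=\operatorname*{argmin}_\sigma\|\sigma-\rho^{\rm LLS}_N\|_2,\qquad \rho^{\rm CLS}_N=\operatorname*{argmin}_\sigma\sum_x(p_\sigma-f)^2,\qquad \rho^{\rm ML}_N\in\operatorname*{argmax}_\sigma\sum_xf\ln p_\sigma.$$
The loss function is $\Delta(\sigma,\rho)=\frac12\|\sigma-\rho\|_1$.

## III. Results

The results involve two constants for each measurement.

| Measurement | $v$ | $w$ |
|---|---|---|
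| Pauli | $3\sqrt{2080/2079}>3.0007$ | $13/4$ |
| Tetrahedral | $3+\sqrt3$ | $11/2$ |

The first theorem places the base of the optimal confidence level between $v$ and $w$.

**Theorem 1 (Bounds on the optimal confidence level).**

(a) For every state $\rho$, every $0<\delta\le1$, and every $N\ge4\cdot10^k/\delta^2$,
$$\mathbb P[\Delta(\rho^{\rm ENM}_N,\rho)>\delta]\le\exp\left[-\frac{\delta^2N}{36\,w^k}\right].$$

(b) For every estimator, every $N$, and every $0<\delta\le1/10$, there is a state $\rho$ with
$$\mathbb P[\Delta(\rho^{\rm est}_N,\rho)>\delta]\ge\frac14\exp\left[-\frac{100\,\delta^2N}{v^k}\right].$$
In the Pauli case, (b) also holds if each copy's setting is chosen using the records of earlier copies.

The next two theorems bound the precision of the constrained fits from both sides.

**Theorem 2 (Confidence levels of CLS and ML estimators).** For every $\rho$ and $\delta>0$,
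$$\mathbb P[\Delta(\rho^{\rm CLS}_N,\rho)>\delta]\le\exp\left[-\frac{\delta^2N}{2\cdot12^k}\right]\quad\text{if }N\ge12^k/\delta^2,$$
$$\mathbb P[\Delta(\rho^{\rm ML}_N,\rho)>\delta+1/N]\le2(3Nd)^{d^2}\exp\left[-\frac{\delta^2N}{2w^k}\right]\quad\text{if }N\ge2.$$

**Theorem 3 (Precision limits of CLS and ML estimators).** Fix either measurement and either of these two estimators. Put $\nu=3$ for CLS and $\nu=v$ for ML. For every sufficiently large $k$, there is a state $\rho$ such that, for every $N\ge k^2(4\nu)^k$,
$$\Delta(\rho^{\rm est}_N,\rho)\ge\frac1{k^6}\sqrt{\frac{(4\nu)^k}{N}}$$
holds with probability $1-o(1)$. The $o(1)$ term tends to zero as $k\to\infty$, uniformly in $N$.

We outline the lower bounds here and give full proofs in the Appendix.

Theorem 1(b) starts from a two-qubit state and a unitary perturbation of it whose Fisher information is $\frac19\cdot\frac{2079}{2080}$. This is below the value $1/9$ for a Pauli product at the maximally mixed state. Tensor powers make the advantage exponential.

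For Theorem 3, we couple such a poorly visible direction to the kernel of a state of rank $d/2$. Moving along it makes the zero eigenvalues slightly positive, at little cost in goodness of fit. This lets the estimate fit statistical noise in at least $d^2/(4k)$ other directions. The optimality conditions force CLS and ML to fit that noise, and positivity then forces a large displacement. The coupling is modeled on the mediator-qubit subdivision gadget of Hamiltonian complexity [12].

## IV. Analysis

For Pauli bases and ideal detectors, the slowest term in the ENM formula of [1] is $\exp[-2\delta^2N/(3^k(4^k-1))]$, which has base $12$. By Theorem 1, this base can be lowered to $13/4$ after an initial $4\cdot10^k/\delta^2$ copies. No estimator lowers it to $3$. The margin in our example is small, but the resulting ratio of rates grows exponentially in $k$.

Next we fix the confidence level. Let $N^*(\delta)$ be the least number such that every allowed $N\ge N^*(\delta)$ gives error at most $\delta$ with probability at least $0.9$, for every state.

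For $\delta\le k^{-8}$, apply Theorem 3 with $N$ between one quarter and one half of $k^{-12}(4\nu)^k/\delta^2$. For large $k$ this gives
$$N^*(\delta)\ge k^{-13}(4\nu)^k/\delta^2.$$
Theorem 2 gives $N^*=O(12^k/\delta^2)$ for CLS and $N^*=O\big((4w)^k(k+\ln\delta^{-1})/\delta^2\big)$ for ML. Up to factors polynomial in $k$ and $\ln\delta^{-1}$, the exponential bases of $\delta^2N^*(\delta)$ are therefore as follows.

| Measurement | ENM | CLS | ML |
|---|---|---|---|
| Pauli | $10$ | $12$ | between $12.002$ and $13$ |
| Tetrahedral | $10$ | $12$ | between $18.92$ and $22$ |

The ENM column is the known optimum [3,4].

The CLS column confirms the expectation of [1] in the worst case. Because of a condition-number factor, the CLS formula in [1] has base $36$ for Pauli bases. The sample size it guarantees can be improved to base $12$ and no further.

The ML column shows that using the exact likelihood can be exponentially worse than using unweighted squares. For the tetrahedral measurement, all three estimators coincide whenever $\rho_N^{\rm LLS}$ is positive semidefinite. They differ only in how they repair an unphysical estimate, and this choice changes the worst-case cost by a factor of at least $1.89^k$ for large $k$.

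## V. Summary

We bounded the optimal confidence level for two standard local measurements and showed that Pauli tomography cannot attain the base $3$. For large $k$ and $\delta\le k^{-8}$, we determined the cost of CLS up to polynomial factors and proved that ENM, CLS, and ML are exponentially separated, in that order.

The exact bases for the optimal confidence level and for ML remain open. Theorem 3 is a worst-case asymptotic statement, and it does not rank the estimators for a few qubits or for typical states.

# Appendix

Appendices A, B, and C prove Theorems 1, 2, and 3, respectively.

## A. Proof of Theorem 1

We use three lemmas. The first bounds the second moment of the linear estimator.

**Lemma 1.** For every $k$-qubit state $\sigma$ and Hermitian $O$,
$$\sum_xp_\sigma(x)\hat O(x)^2\le w^k\|O\|_{\rm op}^2.$$

**Proof.** Write $O=I\otimes T_0+\sum_{i=1}^3\sigma_i\otimes T_i$, and put
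$$O_a=T_0+3\boldsymbol n_a\cdot\boldsymbol T,\qquad \Phi=\sum_aM_a\otimes O_a^2.$$
Let $\mathcal E(X)=\frac14\sum_{\mu=0}^3\sigma_\mu X\sigma_\mu$ act on the first qubit. Omitting identity factors, $\mathcal E(O^2)=\sum_{\mu}T_\mu^2$.

In the Pauli case the third moments of $\boldsymbol n_a$ vanish, so
$$\Phi=T_0^2+3\sum_{i=1}^3T_i^2+\{T_0,O-T_0\}=3\mathcal E(O^2)+\tfrac14O^2-\big(2T_0-\tfrac12O\big)^2.$$
Thus $\Phi\le\Gamma(O^2)$ with $\Gamma=3\mathcal E+\frac14\mathrm{id}$.

In the tetrahedral case, $M_a'=\frac12I-M_a$ is also a POVM, and $\sum_aM_a'\otimes O_a=2T_0-O$. The Kadison–Schwarz inequality gives
$$\Phi=6\mathcal E(O^2)-4T_0^2-\sum_aM'_a\otimes O_a^2\le6\mathcal E(O^2)-(2T_0)^2-(O-2T_0)^2.$$
Since $X^2+Y^2\ge\frac12(X+Y)^2$ for Hermitian $X,Y$, we get $\Phi\le\Gamma(O^2)$ with $\Gamma=6\mathcal E-\frac12\mathrm{id}$.

In both cases $\Gamma$ is a nonnegative combination of Pauli conjugations, so it is completely positive, and $\Gamma(I)=wI$. Because $\hat O(a,x')=\hat O_a(x')$, induction on $k$ gives
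$$\sum_x\hat O(x)^2M_x\le(\mathrm{id}\otimes\Gamma^{\otimes(k-1)})(\Phi)\le\Gamma^{\otimes k}(O^2)\le w^k\|O\|_{\rm op}^2I.\qquad\blacksquare$$

The second lemma contains the example. For an $n$-qubit state $\omega$ with $p_\omega>0$ and any matrix $U$, define
$$F(\omega,U)=\sum_x\frac{|p_{U/2^n}(x)|^2}{p_\omega(x)}.$$
This quantity is multiplicative under tensor products.

**Lemma 2.** For every $n\ge1$, there are an $n$-qubit state $\omega$ and a traceless Hermitian unitary $U$ with $F(\omega,U)\le2v^{-n}$. In the Pauli case, $\omega$ is invariant under cyclic permutation of the three axes of any one qubit.

**Proof.** In the tetrahedral case, take $\omega_0=(I+\sigma_3)/2$ and $u=(\sigma_1+\sigma_2)/\sqrt2$. Only the first two outcomes contribute, and
$$F(\omega_0,u)=2\cdot\frac{1/24}{(1+1/\sqrt3)/4}=\frac1{3+\sqrt3}.$$
Tensor powers prove the claim.

In the Pauli case, define the two-qubit operators
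$$Z=\frac13\sum_{i,j=1}^3\sigma_i\otimes\sigma_j,\qquad Y=\sum_{i=1}^3\sigma_i\otimes\sigma_i-Z,$$
$$\omega_0=\frac{I+Z/3}{4},\qquad u=\frac{I+25Z+5\mathrm iY}{26}.$$
In a frame with third axis $(1,1,1)/\sqrt3$, we have $Z=\sigma_3'\otimes\sigma_3'$ and $Y=\sigma_1'\otimes\sigma_1'+\sigma_2'\otimes\sigma_2'$. Hence $\omega_0$ is a state with the required invariance. The matrix $u$ is normal with eigenvalues $1,1,(-24\pm10\mathrm i)/26$, so it is unitary.

Consider the setting $(i,j)$ and an outcome whose two signs have product $b=\pm1$. Then
$$36\,p_{\omega_0}=1+\frac b9,\qquad 36\,p_{u/4}=\frac{1+\frac{25}3b+5\mathrm i\,b\,(\delta_{ij}-\frac13)}{26}.$$
The average of $(\delta_{ij}-\frac13)^2$ is $2/9$. Averaging over the 36 records gives
$$F(\omega_0,u)=\frac1{676}\left[\frac12\left(\frac{784}{10}+\frac{484}{8}\right)+\frac{50}9\cdot\frac{81}{80}\right]=\frac19\cdot\frac{2079}{2080}=v^{-2}.$$

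For $n=2l+1$, write $u^{\otimes l}=X_1+\mathrm iX_2$ with $X_1,X_2$ Hermitian. These commute and satisfy $X_1^2+X_2^2=I$. Therefore $U=\sigma_1\otimes X_1+\sigma_2\otimes X_2$ is a traceless Hermitian unitary. With $\omega=\frac I2\otimes\omega_0^{\otimes l}$, we obtain $F(\omega,U)=\frac13v^{-2l}$.

For $n=2l+2$, tensor this pair with $(I/2,\sigma_3)$, which multiplies $F$ by $1/3$. The claim follows since $(v/3)^2<2$. $\blacksquare$

The third lemma is a known concentration inequality.

**Lemma 3 (Klein and Rio [13], Theorem 1.1).** Let $x_1,\dots,x_N$ be independent. Let $W=\sup_g\sum_ig_i(x_i)$ over a countable family with $\mathbb Eg_i(x_i)=0$, $|g_i|\le b$, and $\sum_i\mathbb Eg_i(x_i)^2\le\varsigma^2$. For $r>0$,
$$\mathbb P[W\ge\mathbb EW+r]\le\exp\left[-\frac{r^2}{2\varsigma^2+4b\,\mathbb EW+3br}\right].$$

**Proof (Theorem 1).** (a) Put $X=\rho_N^{\rm LLS}$ and $W=\|X-\rho\|_1$. The ENM estimate is $(X-cI)_+$ for some $c\ge0$ [14]. Its trace-norm distance from $X$ is $2\operatorname{Tr}X_-$. Testing against the projector onto the negative eigenspace of $X$ shows that no state is closer. Hence $\Delta(\rho^{\rm ENM}_N,\rho)\le W$.

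We have
$$\mathbb EW\le\big(d\,\mathbb E\|X-\rho\|_2^2\big)^{1/2}\le\sqrt{10^k/N}\le\delta/2.$$
Also, $W$ is the supremum of $N^{-1}\sum_i(\hat O(x_i)-\mathbb E\hat O(x_i))$ over a countable dense set of Hermitian contractions $O$. By Lemma 1, Lemma 3 applies with $\varsigma^2=w^k/N$, $b=2\cdot3^k/N$, and $r=\delta/2$. Its denominator is at most $9w^k/N$, which proves (a).

(b) Take $(\omega,U)$ from Lemma 2 with $n=k$, and put
$$\rho_0=\tfrac12(\omega+I/d),\qquad\rho_1=\rho_0+5\delta U/d.$$
Both are states, $\rho_1\ge\omega/2$, and $\Delta(\rho_0,\rho_1)>2\delta$.

Relative entropy is at most the $\chi^2$ divergence. The two data distributions therefore satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le50\delta^2N\,F(\omega,U)\le100\,\delta^2Nv^{-k}.\tag2$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [15]. Apply this to the test that accepts $\rho_0$ when the estimate is within $\delta$ of it.

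For adaptive Pauli settings, conjugate $U$ by an independent uniform cyclic permutation of the axes on each qubit. These conjugations fix $\omega$ and act transitively on the settings. For every fixed setting, the one-copy relative entropy averaged over conjugations is thus at most $50\delta^2F(\omega,U)$. The law of the settings under $\rho_0$ does not depend on the conjugation. By the chain rule, (2) holds for some conjugate of $U$. $\blacksquare$

## B. Proof of Theorem 2

For CLS, let $\|X\|_*^2=\sum_P3^{-|P|}\operatorname{Tr}[PX]^2$. By (1), CLS is the projection of $\rho^{\rm LLS}_N$ onto the states in this norm, as observed in [1]. Projections are nonexpansive and $\|X\|_1\le3^{k/2}\|X\|_*$, so
$$\Delta(\rho_N^{\rm CLS},\rho)\le\tfrac12\,3^{k/2}\|\rho_N^{\rm LLS}-\rho\|_*.$$
Since $\|R_x\|_*=2^k$, the last norm has mean at most $2^k/\sqrt N\le3^{-k/2}\delta$. Changing one record changes it by at most $2^{k+1}/N$. McDiarmid's inequality with deviation $3^{-k/2}\delta$ gives the claim.

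For ML we use a standard covering argument (cf. [16]). Let $\mathsf H^2=\sum_x(\sqrt{p_\sigma}-\sqrt{p_\rho})^2$, and let $O$ be the sign of $\sigma-\rho$. Equation (1), Cauchy–Schwarz, and Lemma 1 give
$$2\Delta(\sigma,\rho)=\sum_x\hat O\,(p_\sigma-p_\rho)\le2w^{k/2}\mathsf H.$$
The square root of the likelihood ratio of $\sigma$ to $\rho$ has mean at most $e^{-N\mathsf H^2/2}$. If $\Delta(\sigma,\rho)>\delta$, the ratio is therefore at least $1/4$ with probability at most $2e^{-\delta^2N/(2w^k)}$.

Take a $1/(Nd)$-net of the states in operator norm, of size at most $(3Nd)^{d^2}$. A net point $\sigma$ nearest to $(1-\frac1N)\rho_N^{\rm ML}+\frac I{Nd}$ satisfies $\sigma\ge(1-\frac1N)\rho_N^{\rm ML}$. Its likelihood ratio is thus at least $(1-1/N)^N\ge1/4$, and $\Delta(\sigma,\rho_N^{\rm ML})\le1/N$. A union bound over the net finishes the proof. $\blacksquare$

## C. Proof of Theorem 3

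Throughout, $k$ is sufficiently large and $N\ge k^2(4\nu)^k$. The letters $c,C$ denote positive absolute constants that may change from line to line. Put
$$h=k-1,\qquad D=2^h,\qquad s=D\sqrt{k/N},\qquad\tau=s\nu^{h/2}.$$
Then $\tau\le k^{-1/2}$ and $s\le3^{-h/2}$.

### 1. The state

Choose a basis $|0\rangle,|1\rangle$ of the first qubit with $p_{|0\rangle\langle0|}(a)>0$ for all $a$. Split the other $h$ qubits into two groups whose sizes differ by at most one.

On group $i$, choose $(\omega_i,U_i)$ as follows. For ML, use Lemma 2. For CLS, use the maximally mixed state and a Pauli product of full weight. Define
$$G=U_1U_2,\qquad V=\frac{U_1+U_2}2,\qquad\beta=\frac I{2D}+\frac18\bigotimes_{i=1}^2(\omega_i+U_i\omega_iU_i).$$
Then $\beta$ is a state commuting with $V$, and
$$GV=V,\qquad V^2=\tfrac12(I+G),\qquad F(\beta,G)\le32\,\nu^{-h}.\tag3$$
For CLS, $\beta=I/D$.

Diagonalize the positive definite form $F(\beta,\cdot)$ on Hermitian matrices. This gives a basis $A_j$ and numbers $\lambda_j>0$ with
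$$\operatorname{Tr}[A_iA_j]=D\delta_{ij},\qquad\sum_x\frac{p_{A_i/D}\,p_{A_j/D}}{p_\beta}=\frac{\delta_{ij}}{\lambda_j}.$$

First, we find many directions with comparable noise.

**Lemma 4.** There is a $\lambda\in[\frac12\,3^{0.7h},\,4(5/2)^h]$ such that $\mathcal J=\{j:\lambda\le\lambda_j\le2\lambda\}$ has at least $D^2/k$ elements.

**Proof.** More than three quarters of the Pauli products have weight at least $0.7h$. Since $\beta\ge I/(2D)$, equation (1) and the min–max principle show that three quarters of the $\lambda_j$ are at least $\frac12\,3^{0.7h}$.

Cauchy–Schwarz applied to $1=\sum_x\hat A_jp_{A_j/D}$ gives $\lambda_j\le\sum_xp_\beta\hat A_j^2$. Since $\sum_j\hat A_j(x)^2=10^h$, we get $\sum_j\lambda_j\le10^h$. Thus three quarters of the $\lambda_j$ are at most $4(5/2)^h$.

At least half therefore lie in the stated interval, which is covered by fewer than $k/2$ intervals of the form $[\lambda,2\lambda]$. $\blacksquare$

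Define $\theta,\kappa>0$ by
$$\theta^2=k^4\sqrt{\lambda/\nu^h},\qquad\kappa^2=\theta^2(5/2)^h/\lambda.$$
Both are exponentially small in $k$. Indeed, $\nu\ge3$ and Lemma 4 give
$$\theta^2\le2k^4(5/6)^{h/2},\qquad\kappa^2\le2k^4(2.5/3^{0.85})^h,$$
and $3^{0.85}>2.54$.

The hard state is
$$\rho=\frac{J\beta J^\dagger}{1+\theta^2\operatorname{Tr}[\beta V^2]},\qquad J=|0\rangle\otimes I+\theta|1\rangle\otimes V.$$
It does not depend on $N$.

Second, we show that a poorly visible displacement makes $\rho$ strictly positive. Define the traceless matrix
$$B=\frac\tau D\Big(|0\rangle\langle0|-\frac{\theta^2}2|1\rangle\langle1|\Big)\otimes G.$$

**Lemma 5.** $\rho+B\ge\dfrac{\tau\theta^2}{16D}I=\dfrac{k^4s\sqrt\lambda}{16D}I$.

**Proof.** We have $\rho\ge JJ^\dagger/(3D)$. In block form with respect to the first qubit, let
$$Q=\begin{pmatrix}I&0\\-V&I/\theta\end{pmatrix}.$$
By (3) and a Schur complement, for $\tau\le1/20$,
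$$D\,Q(\rho+B)Q^\dagger\ge\begin{pmatrix}\frac13I+\tau G&-\tau V\\-\tau V&\frac\tau2I\end{pmatrix}\ge\frac\tau4I.$$
The claim follows from $\|Q\|_{\rm op}\le2/\theta$. $\blacksquare$

### 2. The statistical noise

Write $p=p_\rho$, $\xi=f-p$, and $x=(a,x')$, where $a$ is the record of the first qubit. Define weights as follows.

- For ML, let $\pi=p$ and $\mu=p_{|0\rangle\langle0|}$.
- For CLS, let $\pi=m^{-k}$ and $\mu=1/m$.

Put $\pi_0(x)=\mu(a)p_\beta(x')$. The inequalities $-\beta\le V\beta\le\beta$ and $0\le V^2\beta\le\beta$ show that $p(x)=(1+O(\theta))\,p_{|0\rangle\langle0|}(a)\,p_\beta(x')$. In both cases, uniformly in $x$,
$$\pi=(1+O(\theta))\pi_0,\qquad c\pi\le p\le C\pi,\qquad\pi\ge cm^{-k}.\tag4$$

For real functions of $x$, define $\langle y,y'\rangle=\sum_xyy'/\pi$, with norm $\|\cdot\|$. By (3) and (4), $\|p_B\|\le Cs$. Let $z$ be the orthogonal projection of $\xi$ onto $\{p_X:X=X^\dagger\}$.

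Let $K$ be the Hermitian $2\times2$ matrix satisfying $\sum_ap_Kp_X/\mu=\langle1|X|1\rangle$ for all Hermitian $X$. For $j\in\mathcal J$, put $H_j=\sqrt{\lambda_j}\,K\otimes A_j/D$. Checking on product matrices gives
$$\sum_x\frac{p_{H_j}p_X}{\pi_0}=\lambda_j^{-1/2}\operatorname{Tr}[(|1\rangle\langle1|\otimes A_j)X].\tag5$$
In particular, the $p_{H_j}$ are orthogonal for the weight $1/\pi_0$, each with squared norm $\langle1|K|1\rangle>0$.

Each $H_j$ is traceless. For ML, taking $X=|0\rangle\langle0|$ in the definition of $K$ gives $\operatorname{Tr}K=0$. For CLS, $I$ is an eigenvector of $F(\beta,\cdot)$ with eigenvalue $1$, so it is orthogonal to every $A_j$ with $j\in\mathcal J$.

With all sums over $j\in\mathcal J$, define
$$g_j=\langle\xi,p_{H_j}\rangle,\qquad H=\sum_jg_jH_j,\qquad T=\sum_jg_j\lambda_j^{-1/2}A_j,$$
$$O_1=\theta\big(|0\rangle\langle1|\otimes VT+|1\rangle\langle0|\otimes TV\big).$$

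Third, we collect the properties of typical data.

**Lemma 6.** With probability $1-o(1)$, uniformly in $N$, the following hold.

1. $\|z\|,\|p_H\|\le Cs$, and $|\xi|,|z|\le\varepsilon\pi$ pointwise, where $\varepsilon=C2^{-k/2}$.
2. $\|H\|_{\rm op}\le Cs\sqrt\lambda/D$ and $\|T\|_{\rm op}\le t:=Cs/\sqrt\lambda$.
3. $\max_x|\hat O_1(x)|\le C\kappa s$.
4. $\langle\xi,p_H\rangle\ge cs^2/k^2$.

**Proof.** For fixed $y$, the variable $\langle\xi,y\rangle$ is a sum of $N$ independent centered terms. By (4), its variance is at most $C\|y\|^2/N$, and each term is at most $C6^{k/2}\|y\|/N$ in absolute value. Bernstein's inequality gives
$$\mathbb P\Big[|\langle\xi,y\rangle|>C\|y\|\sqrt{r/N}\Big]\le2e^{-r}\qquad(0<r\le N/6^k).\tag6$$
Note that $N/6^k\ge k^22^k$. By (4) and (5), the bound also applies to $\sum_jc_jg_j$, with $\|y\|$ replaced by $(\sum_jc_j^2)^{1/2}$.

*Part 1.* Apply (6) with $r=3k$ to an orthonormal basis of $\{p_X\}$, to each $p_{H_j}$, and to each point indicator and its projection onto $\{p_X\}$. There are $O(6^k)$ such functions, so a union bound applies.

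*Part 2.* For a unit vector $\psi\in\mathbb C^D$, we have $\sum_j\langle\psi|A_j|\psi\rangle^2\le D$. Apply (6) with $r=5D$ on a $1/4$-net of the unit sphere with at most $9^{2D}$ points. This gives
$$\Big\|\sum_jg_j\lambda_j^{\pm1/2}A_j\Big\|_{\rm op}\le C\lambda^{\pm1/2}D/\sqrt N.$$

*Part 3.* For fixed $x$, we have $\hat O_1(x)=\sum_jc_jg_j$, where
$$\sum_jc_j^2\le\frac{C\theta^2}\lambda\sum_j\big|\operatorname{Tr}[A_jR_{x'}V]\big|^2\le\frac{C\theta^210^h}{\lambda}=C\kappa^2D^2.$$
Use (6) with $r=3k$ and a union bound over $x$.

*Part 4.* We have $\langle\xi,p_H\rangle=|g|^2$, where $g=(g_j)_{j\in\mathcal J}$. Since $H_j$ is traceless, $p_{H_j}/\pi$ has $\pi$-mean zero within each setting. Using $p\ge c\pi$,
$$N\,\mathbb Eg_j^2=\sum_{\rm settings}\ \min_{b\in\mathbb R}\sum_{x\in\rm setting}p\,\Big(\frac{p_{H_j}}\pi-b\Big)^2\ge c\|p_{H_j}\|^2\ge c.$$

Write $g=\sum_i\zeta_i$ as a sum of independent centered vectors, one for each record. Its covariance $\Sigma$ satisfies $\Sigma\le CI/N$, and Bessel's inequality gives $|\zeta_i|^2\le C6^k/N^2$. Hence
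$$\operatorname{Var}|g|^2\le2\operatorname{Tr}\Sigma^2+\sum_i\mathbb E|\zeta_i|^4\le2\operatorname{Tr}\Sigma^2+\frac{C6^k}{N^2}\operatorname{Tr}\Sigma\le\frac{C|\mathcal J|}{N^2}.$$
By Chebyshev's inequality, $|g|^2\ge c|\mathcal J|/N\ge cs^2/k^2$ with probability $1-O(1/|\mathcal J|)$. $\blacksquare$

### 3. The optimality condition

From now on, assume the conclusions of Lemma 6. Put $E=\rho_N^{\rm est}-\rho$ and $e=p_E$.

Fourth, we linearize the optimality condition with explicit control of the remainder.

**Lemma 7.** For every real function $\phi$,
$$\Big|\sum_x\phi e\Big|\le Cs\Big(\sum_x\pi\phi^2\Big)^{1/2}+Cs^2\max|\phi|.\tag7$$
If $\sigma$ is a state and $y=p_\sigma-p$ satisfies $|y|\le\pi$, then
$$\langle\xi-e,y\rangle\le Cs^2+C\varepsilon s\|y\|.\tag8$$

**Proof.** For CLS, optimality gives $\langle\xi-e,y-e\rangle\le0$. Taking $y=0$ gives $\|e\|\le\|z\|$, and both claims follow from Cauchy–Schwarz.

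For ML, put $q=p+e$. Part 1 of Lemma 6 gives $f>0$, so $q>0$. Differentiating the log-likelihood along the segment from the estimate to $\sigma$, and using $\sum_x(y-e)=0$, gives
$$\sum_x\frac{(\xi-e)(y-e)}q\le0.\tag9$$

Let $S=\sum e^2/q$ and $W^2=\sum q\phi^2$. Cauchy–Schwarz gives $\sum|\phi e|\le W\sqrt S$, and therefore $W^2\le\sum p\phi^2+\max|\phi|\,W\sqrt S$. Solving for $W$,
$$\sum|\phi e|\le\sqrt S\Big(\sum p\phi^2\Big)^{1/2}+S\max|\phi|.\tag{10}$$

Now use (9) with $y=0$, the identity $1/q=1/p-e/(pq)$, and (10) with $\phi=z/p$:
$$S\le\sum\frac{\xi e}q=\langle z,e\rangle-\sum\frac\xi p\,\frac{e^2}q\le\|z\|\sqrt S+2\varepsilon S.$$
Thus both $S$ and $\sum\xi e/q$ are at most $Cs^2$. This proves (7).

By (9), we also have $\sum(\xi-e)y/q\le Cs^2$. Finally,
$$\langle\xi-e,y\rangle-\sum\frac{(\xi-e)y}q=\sum\frac{\xi y}{p^2}\,e-\sum\Big(\frac{\xi y}{p^2}+\frac yp\Big)\frac{e^2}q.$$
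By (7), $|\xi|\le\varepsilon p$, and $|y|\le p$, the right side is at most $C\varepsilon s\|y\|+Cs^2$. This proves (8). $\blacksquare$

### 4. Conclusion of the proof

**Proof (Theorem 3).** We first show that the estimate fits the noise. By Lemma 5 and part 2 of Lemma 6,
$$\sigma=\rho+B+k^3H$$
is a state. Moreover $\|\sigma-\rho\|_{\rm op}\le C\tau/D$, so by (4) the function $y=p_B+k^3p_H$ satisfies $|y|\le\pi$. The same bound holds for $p_B$ and $p_H$ separately.

Since $\|y\|\le Ck^3s$ and $\varepsilon k^3\to0$, equation (8) gives $\langle\xi-e,y\rangle\le Cs^2$. By (7) and $\|z\|,\|p_B\|\le Cs$, we also have $|\langle\xi-e,p_B\rangle|\le Cs^2$. Therefore
$$\langle e,p_H\rangle\ge\langle\xi,p_H\rangle-Cs^2/k^3\ge cs^2/k^2.$$
By (4) and (7), replacing $\pi$ with $\pi_0$ changes the left side by $O(\theta s^2)$. Equation (5) then gives
$$\operatorname{Tr}[(|1\rangle\langle1|\otimes T)E]\ge cs^2/k^2.\tag{11}$$

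Next we use positivity of the estimate. Let $L=\langle1|\otimes I-\theta\langle0|\otimes V$. Since $LJ=0$, we have $LEL^\dagger=L\rho_N^{\rm est}L^\dagger\ge0$. Hence $\operatorname{Tr}[(tI-T)LEL^\dagger]\ge0$. Expanding this inequality gives
$$\operatorname{Tr}[(|1\rangle\langle1|\otimes T)E]\le\operatorname{Tr}[(O_1+O_2)E]+2t\theta^2\|E\|_1,\tag{12}$$
where
$$O_2=t\,|1\rangle\langle1|\otimes I-t\theta\,(|0\rangle\langle1|+|1\rangle\langle0|)\otimes V.$$

The second term of $O_2$ is the average of two operators of norm $t\theta$, each acting on at most $h/2+2$ qubits. Apply Lemma 1 on those qubits. Since $\sqrt w<5/2$,
$$\Big(\sum_x\pi\hat O_2^2\Big)^{1/2}\le Ct\big(1+\theta(5/2)^{h/2}\big)\le Cs(\lambda^{-1/2}+\kappa).$$
Also, $\max|\hat O_2|\le Ct\,3^{h/2}\le C\lambda^{-1/2}$. Combining these bounds with (1), (7), and part 3 of Lemma 6,
$$|\operatorname{Tr}[(O_1+O_2)E]|\le Cs^2(\lambda^{-1/2}+\kappa)=o(s^2/k^2).$$

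Equations (11) and (12) now give
$$\|E\|_1\ge\frac{cs^2}{k^2t\theta^2}\ge\frac{c\,s\,\nu^{h/2}}{k^6}=\frac{c\sqrt k}{k^6}\sqrt{\frac{(4\nu)^{k-1}}N}.$$
For large $k$, this is at least $2k^{-6}\sqrt{(4\nu)^k/N}$. $\blacksquare$
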